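# The Cost of Certifying Soft Labels: A Sharp Asymptotic Annotation Bound for Two Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label spreading estimates soft labels from few annotations and reports their epistemic uncertainty. We ask how cheaply any method can support such a report with a guarantee. A procedure may choose each annotation after seeing all earlier ones. It must either abstain or certify, with error probability at most $\delta$, that its soft labels have root mean squared error at most $\varepsilon$. Consider two classes, regularly spread features in $[0,1]^d$, a known Lipschitz constant, fixed $\delta$ and $\varepsilon\to0$. We prove that a procedure with vanishing abstention probability needs
$$(1-o(1))\,\frac{4}{\sqrt{2\pi e}}\cdot\frac{d}{d+2}\cdot\frac{A}{\varepsilon^2}\,\log\frac1\varepsilon\,\log\frac1\delta$$
annotations in expectation, where $A$ is the mean aleatoric variance. This holds at every ground truth in the interior of the class, even a constant one. A sequential audit attains the bound, including the constant, when given an estimate with error $o(\varepsilon)$. Without smoothness, and with at least $\varepsilon^{-2}$ data points, both statements hold with $1$ in place of $d/(d+2)$. In that setting, a test set with equally many annotations per point needs $\Omega(\varepsilon^{-3})$ annotations.

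## I. Introduction

A dataset of estimated soft labels is far more useful if one knows how accurate it is. Klees et al. [1] introduced probabilistic label spreading (PLS), which diffuses single annotations over a neighborhood graph, and proved its consistency for Lipschitz soft labels. They assess its accuracy in two ways.

The first is by confidence intervals. The version with a coverage guarantee requires the Lipschitz constant, and its width suffers from the curse of dimensionality even when the estimate is excellent. The second is by a test set with repeated annotations, from which the root mean squared error (RMSE) is estimated. Their appendix studies empirically how many points this set should contain and how often each should be annotated.

Worst-case guarantees cannot replace such an assessment. On large datasets, RMSE $\varepsilon$ costs order $\varepsilon^{-(d+2)}$ annotations in the worst case [2], and [1] works with $d=20$. PLS is useful because real data are easier than the worst case. This leads to our question: *If estimated soft labels are accurate, how many annotations does it take to know that they are?*

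For two classes we determine this number to first order as $\varepsilon\to0$. The lower bound covers every graph, spreading intensity, interval construction and active sampling rule. Our contributions are:

- We prove the lower bound displayed in the abstract for all sequential procedures, on regularly spread features and at every interior ground truth (Theorem 1).
- We attain it with an audit that accepts any estimate of error $o(\varepsilon)$ with probability tending to one (Theorem 2). On sufficiently large datasets, knowing the Lipschitz constant therefore reduces the cost by exactly the factor $d/(d+2)$, which is $10/11$ for $d=20$.
- We give a non-asymptotic audit for any number of classes, without assumptions on features or smoothness. It accepts estimates of error $\varepsilon/2$ and costs $O(\varepsilon^{-2}\log(1/\varepsilon)\log(1/\delta))$ annotations in expectation (Theorem 3).
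- We show that, without smoothness, test sets with equal replication are polynomially suboptimal on large datasets, however they are evaluated (Proposition 4).

## II. Related Work

**Label Spreading.** PLS extends the algorithm of Zhou et al. [3] to repeated noisy annotations. The guarantees in [1] are sufficient conditions. That work gives no lower bound on the cost of uncertainty quantification.

**Confidence Sets under Passive Sampling.** With one response per i.i.d. feature, testing a Lipschitz regression function at $L^2$ distance $\varepsilon$ requires order $\varepsilon^{-(d+4)/2}$ responses [4]. Testing rates of this kind also limit honest confidence balls [5], [6]. Lee and Barber [7] show that repeated features make distribution-free inference possible. We allow the repetitions to depend on the answers.

**Adaptive Sampling of Many Coins.** This is the closest line of work. Castro [8] proves lower bounds for adaptive detection of a signal with known sparsity and amplitude. In our normalization they have order $\varepsilon^{-2}\log(1/\delta)$. Saad et al. [9] and Graf et al. [10] treat arbitrary signals in ranking and clustering problems. Their bounds for the detection step match this order only up to polylogarithmic factors.

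Jamieson et al. [11] search for a biased coin in a mixture with unknown parameters. Lee and Valiant [12] estimate a mixing proportion under a known gap and prove fully adaptive lower bounds by a coin-by-coin decomposition. In property testing, Levin's work investment strategy handles unknown amplitudes by trying all dyadic scales, at a polylogarithmic overhead [13]. For our problem, we show that one logarithm is unavoidable, even under Lipschitz smoothness, and we determine its coefficient. We are not aware of an earlier proof of either statement.

**Bernoulli Factories and Square-Root Boundaries.** Our audit uses the reverse-martingale method for simulating coins of unknown probability [14], [15]. Unbiased estimation of functions of a coin's bias at bounded expected cost is studied in [16]. The critical role of the boundary $|W_t|=\sqrt t$ goes back to [17], [18]. Proving sharp stopping inequalities with functions of the form $t^{a}u(W_t/\sqrt t)$ follows Davis [19].

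## III. Method

**Task Description.** Features $x_1,\dots,x_n$ are given. Each has an unknown soft label $p_q$, a distribution on $C$ classes. Annotating $x_q$ returns a fresh independent sample from $p_q$, encoded as a one-hot vector. We define the squared RMSE and the mean aleatoric variance by
$$\|\hat p-p\|^2=\frac1{2n}\sum_q\|\hat p_q-p_q\|_2^2,\qquad A(p)=\frac1{2n}\sum_q\big(1-\|p_q\|_2^2\big).$$
For two classes we identify $p_q$ with a number in $[0,1]$. These quantities are then the averages of $(\hat p_q-p_q)^2$ and $p_q(1-p_q)$.

A *procedure* selects points for annotation, using the features, all earlier answers and its own randomness. After a random number $M$ of annotations, it either abstains or *certifies* an estimate $\hat p$ of its choice. It is *$(\varepsilon,\delta)$-valid* on a class $\mathcal P$ if
$$P_p\big(\text{it certifies some }\hat p\text{ with }\|\hat p-p\|>\varepsilon\big)\le\delta\qquad\text{for all }p\in\mathcal P.$$
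Any confidence ball with coverage $1-\delta$ gives a valid procedure: certify its center whenever its radius is at most $\varepsilon$. Simultaneous per-point intervals give such a ball, whose radius is their root mean squared half-width.

**Assumptions.** In Theorems 1 and 2, $C=2$. Let $\mathcal P_L$ contain all $p\in[0,1]^n$ with $|p_q-p_{q'}|\le L\|x_q-x_{q'}\|_2$, and let $\mathcal P_\infty=[0,1]^n$. We consider two settings.

- **(S)** $0<L<\infty$ and the features lie in $[0,1]^d$. Every closed axis-parallel cube in $[0,1]^d$ of side $s\ge\varepsilon^{2/(d+1)}$ contains a fraction between $s^d/K$ and $Ks^d$ of the features. We put $\lambda=d/(d+2)$.
- **(U)** $L=\infty$ and $n\ge\varepsilon^{-2}$. We put $\lambda=1$.

Suppose $n\ge\varepsilon^{-2}$ features are drawn i.i.d. from a density on $[0,1]^d$ that is bounded above and away from zero. A grid cell of side proportional to $\varepsilon^{2/(d+1)}$ then has expected count $\Omega(\varepsilon^{-2/(d+1)})$. By Chernoff and union bounds, the cube condition holds with a fixed $K$ with probability tending to one.

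We call $p$ *$\gamma$-interior* if $p\in\mathcal P_{(1-\gamma)L}$ and $\gamma\le p_q\le1-\gamma$ for all $q$. Asymptotic statements refer to $\varepsilon\to0$ with $d,K,L,\gamma$ and the error probabilities fixed. They are uniform in the features, the soft labels and the procedure. Write $\mathrm{kl}$ for the binary relative entropy and
$$B(p)=\frac{4\lambda}{\sqrt{2\pi e}}\cdot\frac{A(p)\log(1/\varepsilon)}{\varepsilon^2}.$$

**Lower Bound.** All theorems are proved in the appendix.

**Theorem 1.** *Assume two classes and (S) or (U). Fix $\gamma\in(0,1/2]$, $\delta\in(0,1)$ and $\beta\in(0,1-\delta)$, and let $p^0$ be $\gamma$-interior. If a procedure is $(\varepsilon,\delta)$-valid on $\mathcal P_L$ and abstains under $p^0$ with probability at most $\beta$, then*
$$\mathbb E_{p^0}M\ge(1-o(1))\,\mathrm{kl}(1-\beta,\delta)\,B(p^0).$$
*In particular, if its abstention probability tends to zero, then $\mathbb E_{p^0}M\ge(1-o(1))\log(1/\delta)\,B(p^0)$.*

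**Sequential Audit.** We now audit a given estimate $\hat p$, for example one produced by PLS from separate annotations. The audit continues to annotate a point only while an unbiased estimate of its squared error stays positive.

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. residuals at one point, with $\|\zeta_i\|_2^2\le\omega\le1$. The basic choice is $\zeta_i=(y_i-\hat p_q)/\sqrt2$ for annotations $y_i$, with $\omega=1$. Define
$$U_t=\binom t2^{-1}\sum_{i<j\le t}\langle\zeta_i,\zeta_j\rangle,\qquad R_t=\frac{(U_t)_+}{\frac1t\sum_{i\le t}(U_t^{-i})_+}\quad(t\ge3).$$
Here $U_t^{-i}$ is the average over the pairs that avoid $i$, and $0/0=0$. Since $U_t$ is the average of the $U_t^{-i}$, convexity gives $R_t\in[0,1]$.

> **Algorithm 1: Audit with parameters $N,H,k$.** Perform up to $N$ independent runs of the following steps.
>
> 1. Draw $q$ uniformly. With probability $1-\omega$, end the run.
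> 2. Draw $\zeta_1,\zeta_2$ at $x_q$. Keep the run with probability $(U_2)_+/\omega$, and otherwise end it.
> 3. For $t=3,\dots,H$, draw $\zeta_t$. Keep the run with probability $R_t$, and otherwise end it.
>
> A run kept at time $H$ *survives*. Abstain as soon as $k$ runs have survived. If this never happens, certify.

The probabilities are chosen so that a run is still kept at time $t$ with probability exactly $\mathbb E(U_t)_+$. For the basic residuals, this tends to the squared error as $t\to\infty$. Under (S), the optimal constant is attained by forming each residual from a block of annotations, as specified in the appendix.

**Theorem 2.** *Assume two classes and (S) or (U), and fix $\delta\in(0,1)$. Given $\hat p\in[0,1]^n$, let $\tilde p$ be its projection onto $\mathcal P_L$. For small $\varepsilon$, there is an instance of Algorithm 1 for $\tilde p$ that is $(\varepsilon,\delta)$-valid on $\mathcal P_L$ and satisfies, for all $p\in\mathcal P_L$,*
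$$\mathbb E_pM\le\log(1/\delta)\,B(p)+o\big(\varepsilon^{-2}\log(1/\varepsilon)\big),$$
$$P_p(\text{abstain})\le2\log(1/\delta)\,\frac{\|\hat p-p\|^2}{\varepsilon^2}+o(1).$$

The two theorems thus match at every interior ground truth once the supplied estimate has error $o(\varepsilon)$. The audit does not need to know $A(p)$. Estimates of error up to $\varepsilon/2$ can be handled at the same order of cost.

**Theorem 3.** *Let $n$, $C$ and the soft labels $\hat p$ be arbitrary, and let $\varepsilon,\delta\in(0,1/2]$. Run Algorithm 1 with the basic residuals and*
$$N=\lceil36\,\varepsilon^{-2}\log(1/\delta)\rceil,\qquad H=\lceil6\varepsilon^{-2}\rceil,\qquad k=\lceil N\varepsilon^2/2\rceil.$$
*It is $(\varepsilon,\delta)$-valid on the class of all soft labels. If $\|\hat p-p\|\le\varepsilon/2$, it abstains with probability at most $\delta$. For every $p$, we have $\mathbb E_pM\le N(6+A(p)\log H)$.*

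Two classes are a special case of $C$ classes. For fixed $\delta<1/2$, Theorem 1 therefore shows that this order in $\varepsilon$ is optimal in the worst case for every $C\ge2$.

## IV. Comparison with Existing Protocols

**Estimating versus Certifying.** Suppose the binary soft labels happen to be constant and interior. Averaging $O(\varepsilon^{-2})$ annotations learns them to accuracy $\varepsilon$. By Theorem 1, certifying this accuracy costs a logarithmic factor more. In this example the bound is attained with the estimation cost included: average $\lceil\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}\rceil$ annotations, then apply Theorem 2.

**Confidence Intervals.** PLS estimates $p_q$ by averaging $m$ annotations, made at points $x_{i_j}$, with nonnegative weights $w_j$ that sum to one. The Hoeffding interval of [1] has half-width
$$\Big(\tfrac12\log\tfrac2\delta\sum_jw_j^2\Big)^{1/2}+\sum_jw_j\min\{1,L\|x_{i_j}-x_q\|_2\}.$$
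Put $s=m^{-1/(d+2)}\le1/2$, and suppose $n$ is large enough that the cube condition holds at side $2s$. By averaging over $q$, at least half of the features have at most $2^{d+1}Ks^{-2}$ annotations within distance $s$.

Consider such a feature. If these annotations carry at least half of the weight, the first term is $\Omega(s)$ by Cauchy–Schwarz. Otherwise the second term is $\Omega(s)$. The intervals therefore need $m=\Omega(\varepsilon^{-(d+2)})$ to reach mean width $\varepsilon$, for every graph and ground truth.

**Test Sets with Equal Replication.** Rare large errors call for many test points. Widespread small errors call for many annotations per point. No common number of annotations handles both efficiently.

**Proposition 4.** *Assume two classes, (U) and $\varepsilon\le1/20$. Suppose a procedure selects $k$ distinct points in advance and annotates each $r$ times. If it is $(\varepsilon,0.1)$-valid on $\mathcal P_\infty$ and abstains with probability at most $0.1$ under $p\equiv1/2$, then $kr\ge c\,\varepsilon^{-3}$ for an absolute constant $c>0$.*

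## V. Limitations

The exact constant is proved for two classes, fixed $\delta$ and $\varepsilon\to0$. Its relative error terms decay slowly, so it should not be read as a numerical prediction at practical accuracies. We report no experiments.

The upper bounds count the audit and exclude the production of the estimate, which can dominate on difficult data. They certify the RMSE and give no guarantee for an individual label. As in [1], annotations are independent samples of the soft label. The audit occasionally requests $\varepsilon^{-2}$ or more of them for a single point, which requires a large pool of annotators.

## VI. Conclusion

We studied how far the uncertainty assessment of probabilistic label spreading can be improved. For two classes and under our regularity conditions, certifying an accurate estimate costs order $\varepsilon^{-2}\log(1/\varepsilon)$ annotations in every dimension, and no sequential method does better. The leading constant is $4/\sqrt{2\pi e}$ times the aleatoric variance times $\log(1/\delta)$. A known Lipschitz constant lowers it only by the factor $d/(d+2)$. The exact constant for more than two classes remains open.

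## Appendix

Section A proves the lower bound, Section B analyzes the audit, and Section C treats equal replication. Throughout, $\Lambda=\log(1/\varepsilon)$ and $Z$ is standard normal. We also use
$$h(\xi)=\xi-\log(1+\xi)=\int_0^\xi\frac{x}{1+x}\,dx.$$
The integral representation gives
$$h(\xi)\le\min\{\xi^2,|\xi|\}\quad(\xi\ge-\tfrac12),\qquad h(\xi)\ge\frac12\Big(\frac{\xi}{1+\xi}\Big)^2\quad(\xi\ge0).\tag{1}$$

### A. Proof of Theorem 1

> **Idea / Motivation.** An RMSE of $\varepsilon$ can be caused by errors of size $\mu$ on a fraction $\varepsilon^2/\mu^2$ of the data. A valid procedure must exclude this for every admissible $\mu$, and these scales fill an interval of logarithmic length $\lambda\Lambda$. Steps 1–4 show that each scale requires a fixed amount of information. Steps 5 and 6 bound the information that one annotation contributes to all scales together.

Fix $\eta\in(0,1)$. Write $A=A(p^0)\ge\gamma(1-\gamma)$ and $\sigma_q^2=p^0_q(1-p^0_q)$. Implied constants may depend on $\eta$ and on the fixed parameters.

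We may assume $\mathbb E_{p^0}M<\infty$. Forcing abstention after a sufficiently large deterministic number of annotations preserves validity and does not increase the cost. It raises the abstention probability under $p^0$ by at most $\varepsilon$. We therefore assume that $M$ is bounded and that this probability is at most $\beta+\varepsilon$.

**Step 1 – Cells and scales**

Under (U), let each data point be its own cell, and put $\psi_q=1$ and $\mu_+=1/\Lambda$.

Under (S), divide $[0,1]^d$ into cubic cells of side $s=1/\lceil\varepsilon^{-2/(d+2)}\rceil$, assigning boundary points arbitrarily. With $j=\lceil\sqrt\Lambda\rceil$, put
$$\psi_q=\min\{1,(j/s)\operatorname{dist}(x_q,\partial Q)\}\quad(x_q\in Q),\qquad\mu_+=s/\Lambda.$$
The points with $\psi_q<1$ are covered by $2dj^{d-1}s^{-d}$ cubes of side $s/j$. For small $\varepsilon$ this side is at least $\varepsilon^{2/(d+1)}$, so these points form a fraction of at most $2dK/j$.

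Let $\mu_-=\varepsilon\Lambda$, and let $n_Q$ count the points in cell $Q$. In both settings,
$$\frac1n\sum_q\psi_q^2\sigma_q^2=A-o(1),\qquad\mu_+^2\max_Q\frac{n_Q}n=O\Big(\frac{\varepsilon^2}{\Lambda^2}\Big),\qquad\log\frac{\mu_+}{\mu_-}=(\lambda-o(1))\Lambda.\tag{2}$$

**Step 2 – Generating annotations from Brownian motions**

We use Skorokhod's embedding. For $a\in[\gamma,1-\gamma]$, let $\sigma=\sqrt{a(1-a)}$. A Brownian motion with unit variance and drift $\mu$, started at zero, leaves $(-a/\sigma,(1-a)/\sigma)$ at the upper end with probability
$$F(\mu,a)=\frac{1-e^{-2\mu a/\sigma}}{1-e^{-2\mu/\sigma}}=a+\mu\sigma+O(\mu^2).$$
Without drift, the expected exit time is $a(1-a)/\sigma^2=1$. Since $F$ is smooth and $F(0,a)=a$, both $F(\mu,a)-a$ and its derivative in $a$ are $O(|\mu|)$.

Give each cell an independent Brownian motion $W^Q$ with drift $\mu_Q$, where $|\mu_Q|\le\mu_+$. A query at $x_q\in Q$ is answered as follows.

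- With probability $1-\psi_q$, return an independent Bernoulli$(p^0_q)$ variable.
- Otherwise, continue $W^Q$ until its increment leaves the above interval for $a=p_q^0$, and report whether it left at the upper end.

The answers are then independent annotations for the soft labels
$$p=p^0+f,\qquad f_q=\psi_q\big(F(\mu_Q,p_q^0)-p_q^0\big).$$
Each $p_q$ is a convex combination of two probabilities and so lies in $[0,1]$.

Under (S), $f$ has Lipschitz constant $O(\mu_+(L+j/s))=o(1)$ within each cell. For points in different cells, $\psi_q$ and $\psi_{q'}$ are at most $(j/s)\|x_q-x_{q'}\|_2$, which gives the same bound. As $p^0$ is interior, $p\in\mathcal P_L$ for small $\varepsilon$ and all choices of drifts.

Let $T_Q$ be the total time for which $W^Q$ has been run at termination. Let $\mathcal F$ be generated by all path segments used and all auxiliary randomness. Write $P_0$ for the law with all drifts zero.

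Given the other Brownian motions and the auxiliary randomness, the event $\{T_Q\le t\}$ can be decided from $W^Q$ on $[0,t]$. Hence $T_Q$ is a stopping time for a filtration in which $W^Q$ is a Brownian motion under $P_0$. Each query uses conditional expected time at most one, so
$$\sum_Q\mathbb E_0T_Q\le\mathbb E_{p^0}M.\tag{3}$$
There are boundedly many segments, each of almost surely finite duration under every drift. Applying Girsanov's formula to them successively shows that the likelihood ratio on $\mathcal F$ with respect to $P_0$ is
$$\prod_Q\exp\big(\mu_QW^Q_{T_Q}-\mu_Q^2T_Q/2\big).\tag{4}$$

**Step 3 – Random alternatives at scale $\mu$**

For $\mu\in[\mu_-,\mu_+]$, put
$$\rho=\rho(\mu)=\frac{(1+2\eta)\varepsilon^2}{A\mu^2}=O(\Lambda^{-2}).$$
Independently for each cell, let $\mu_Q$ be $\mu$ or $-\mu$ with probability $\rho/2$ each, and zero otherwise. Write $P_\mu$ for the joint law of drifts and observations. All estimates below are uniform in $\mu$.

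Let $c_Q$ be the larger of the two values of $\|f1_Q\|^2$ for $\mu_Q=\pm\mu$. Then $c_Q=O(\mu^2n_Q/n)$, and (2) gives
$$\max_Qc_Q=O(\varepsilon^2/\Lambda^2),\qquad\rho\sum_Qc_Q=O(\varepsilon^2).\tag{5}$$
The mean of $\|f\|^2$ is $(1+2\eta+o(1))\varepsilon^2$. Its variance is at most $\rho\sum_Qc_Q^2=o(\varepsilon^4)$. By Chebyshev's inequality,
$$P_\mu\big(\|f\|^2\le(1+\eta)\varepsilon^2\big)=o(1).\tag{6}$$

Define
$$\ell_Q=\cosh(\mu W^Q_{T_Q})\,e^{-\mu^2T_Q/2},\qquad\xi_Q=\rho(\ell_Q-1).$$
For small $\varepsilon$ we have $\xi_Q\ge-\rho\ge-1/2$. Averaging (4) over the drifts gives the likelihood ratio $\prod_Q(1+\xi_Q)$. Applying (4) with only one nonzero drift gives $\mathbb E_0\xi_Q=0$. Therefore
$$D(\mu):=\mathrm{KL}\big(P_0|_{\mathcal F}\,\big\|\,P_\mu|_{\mathcal F}\big)=\sum_Q\mathbb E_0h(\xi_Q).\tag{7}$$

**Step 4 – Every scale requires information**

We claim that
$$D(\mu)\ge\mathrm{kl}(1-\beta,\delta)-o(1).\tag{8}$$
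It suffices to treat those $\mu$ with $D(\mu)\le\mathrm{kl}(1-\beta,\delta)$. Since the procedure chooses its own estimate, we must show that it cannot move this estimate appreciably toward $p$.

Under $P_\mu$, the drifts remain independent given $\mathcal F$. The posterior probability that $\mu_Q\ne0$ is $\rho_Q=(\rho+\xi_Q)/(1+\xi_Q)$. It is at most $\rho$ if $\xi_Q\le0$, and at most $\rho+\xi_Q/(1+\xi_Q)$ otherwise. By (1), $\rho_Q^2\le2\rho^2+4h(\xi_Q)$. With (5) and (7), this yields
$$\mathbb E_0\sum_Q\rho_Q^2c_Q=O(\varepsilon^2/\Lambda^2).$$
Hence the event $G=\{\sum_Q\rho_Q^2c_Q\le\varepsilon^2/\Lambda\}\in\mathcal F$ has $P_0(G)=1-o(1)$.

Let $g=(\hat p-p^0)/\|\hat p-p^0\|$, with $g=0$ if the procedure abstains or $\hat p=p^0$. This vector is $\mathcal F$-measurable. In the inner product belonging to $\|\cdot\|$, conditional independence and the disjointness of the cells give
$$\begin{aligned}\mathbb E_\mu\big[\langle g,f\rangle^2\mid\mathcal F\big]&\le\big\|\mathbb E_\mu[f\mid\mathcal F]\big\|^2+\sum_Q\|g1_Q\|^2c_Q\\&\le\sum_Q\rho_Q^2c_Q+\max_Qc_Q.\end{aligned}$$
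On $G$ this is $o(\varepsilon^2)$. Markov's inequality gives
$$P_\mu\big(G,\ \langle g,f\rangle^2>\eta\varepsilon^2\big)=o(1).\tag{9}$$
Because $\hat p-p^0$ is a multiple of $g$, every certified estimate satisfies
$$\|\hat p-p\|^2\ge\|f\|^2-\langle g,f\rangle^2.$$

Let $E$ be the event that $G$ occurs and the procedure certifies. On $E$, the certificate is wrong unless one of the events in (6) and (9) occurs. Validity therefore gives $P_\mu(E)\le\delta+o(1)$. On the other hand, $P_0(E)\ge1-\beta-o(1)$. The data processing inequality $D(\mu)\ge\mathrm{kl}(P_0(E),P_\mu(E))$ proves (8).

**Step 5 – Summing over the scales**

Put $\kappa=\sqrt{2\pi e}/4$ and $\ell_\nu(z)=\cosh(\nu z)e^{-\nu^2/2}$. For $r\in(0,1]$, define
$$\Psi_r(z)=\int_0^\infty\min\big\{r(\ell_\nu(z)-1)^2,\ |\ell_\nu(z)-1|\big\}\,\frac{d\nu}{\nu^3}.$$

**Lemma 1.** *For every $\eta>0$ there is an $r>0$ such that every integrable stopping time $T$ of a standard Brownian motion $W$ satisfies*
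$$\mathbb E\big[T\,\Psi_r(W_T/\sqrt T)\big]\le(\kappa+2\eta)\,\mathbb ET.$$
*The integrand is read as zero when $T=0$.*

We postpone the proof to Step 6. For small $\varepsilon$, we have $\rho(\mu)\le r$ on $[\mu_-,\mu_+]$. Apply (1) in (7) and substitute $\nu=\mu\sqrt{T_Q}$. Lemma 1 and (3) give
$$\begin{aligned}\int_{\mu_-}^{\mu_+}D(\mu)\frac{d\mu}\mu&\le\frac{(1+2\eta)\varepsilon^2}{A}\sum_Q\mathbb E_0\Big[T_Q\Psi_r\big(W^Q_{T_Q}/\sqrt{T_Q}\big)\Big]\\&\le\frac{(1+2\eta)(\kappa+2\eta)\varepsilon^2}{A}\,\mathbb E_{p^0}M.\end{aligned}$$
By (2) and (8), the left side is at least $(1-o(1))\lambda\Lambda\,\mathrm{kl}(1-\beta,\delta)$. Since $\eta$ is arbitrary and $B(p^0)=\lambda A\Lambda/(\kappa\varepsilon^2)$, the first claim of Theorem 1 follows. The second follows because $\mathrm{kl}(1-\beta,\delta)\to\log(1/\delta)$ as $\beta\to0$. ∎

**Step 6 – Proving Lemma 1**

Let $u$ be the even function that vanishes on $[-1,1]$ and satisfies
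$$u(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy\qquad(z\ge1).$$
It is nonnegative and has a locally Lipschitz derivative. We have $u(1)=u'(1)=0$ and $u''(1+)=2$. For $z>1$, we have $u'''(z)=2e^{(z^2-1)/2}$.

On $z>1$, consider $J=u-\frac z2u'+\frac12u''$. Then $J(1+)=1$, $J'(1+)=0$ and $J''=\frac12(u''''-zu''')=0$. Thus
$$u-\tfrac z2u'+\tfrac12u''=1_{\{|z|>1\}}\qquad(|z|\ne1).\tag{10}$$
Substituting $y=z-x/z$ in the integral gives
$$u(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}\qquad(z\to\infty).\tag{11}$$
In particular, $\mathbb Eu(Z)<\infty$.

Let $V_t=t\,u(W_t/\sqrt t)$ and fix $t_0>0$. Itô's formula applies to functions with locally Lipschitz derivative. By (10), the process
$$V_t-\int_{t_0}^t1_{\{|W_\tau|>\sqrt\tau\}}\,d\tau$$
is a local martingale on $[t_0,\infty)$. Since $V\ge0$, localization and Fatou's lemma give $\mathbb EV_{T\vee t_0}\le t_0\mathbb Eu(Z)+\mathbb ET$. Restricting to $\{T>t_0\}$ and letting $t_0\to0$ yields
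$$\mathbb E\big[T\,u(W_T/\sqrt T)\big]\le\mathbb ET.\tag{12}$$

It remains to compare $\Psi_r$ with $u$. Let $z\ge1$. For $\nu\le1/z$ we use $|\ell_\nu(z)-1|\le\nu^2z^2$. For $\nu>1/z$ we use $|\ell_\nu(z)-1|\le1+\frac12e^{\nu z-\nu^2/2}$. For all $r\le1$, this gives
$$\Psi_r(z)\le z^2+\frac12e^{z^2/2}\int_{1/z}^\infty e^{-(\nu-z)^2/2}\,\frac{d\nu}{\nu^3}.$$
The range $\nu\le z/2$ contributes at most $z^2e^{-z^2/8}$ to the last integral. By dominated convergence, the remaining range contributes $(1+o(1))\sqrt{2\pi}\,z^{-3}$ as $z\to\infty$. Since
$$\frac{\sqrt{2\pi}/2}{2e^{-1/2}}=\kappa,$$
equation (11) provides a $z_0$, independent of $r$, such that $\Psi_r\le(\kappa+\eta)u$ on $|z|\ge z_0$.

For $|z|\le z_0$, we have $|\ell_\nu(z)-1|=O_{z_0}(\min\{\nu^2,1\})$ and hence $\Psi_r(z)=O_{z_0}(r)$. For small $r$ we conclude that $\Psi_r\le\eta+(\kappa+\eta)u$ everywhere. Inequality (12) completes the proof. ∎

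### B. Proofs of Theorems 2 and 3

> **Idea / Motivation.** At a point where the estimate is correct, a run is still kept at time $t$ with probability about $\sigma_q^2\,\mathbb E(Z^2-1)_+/t$. The harmonic sum over $t$ produces the logarithm, and $\mathbb E(Z^2-1)_+=2/\sqrt{2\pi e}$ produces the constant. Lipschitz continuity excludes very rare large errors, so under (S) the early part of this sum can be skipped.

**Step 1 – A single run**

**Lemma 2.** *Consider one run at a fixed point, with $a=\mathbb E\zeta_1$ and $v=\mathbb E\|\zeta_1-a\|_2^2$. Put $e_t=\mathbb E(-U_t)_+$.*

1. *For $2\le t\le H$, the run is kept at time $t$ with probability $\|a\|_2^2+e_t$, and $0\le e_t\le v/t$.*
2. *The expected number of residuals drawn, counted only if the run does not survive, is at most $2\omega+\sum_{t=2}^{H-1}e_t$.*
3. *For scalar residuals, $e_t\le\frac2{\sqrt{2\pi e}}\frac vt+O(\omega t^{-3/2})$ with an absolute implied constant.*

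The proof is given in Step 5. Below we imagine all $N$ runs to be carried out. Stopping at the $k$-th survivor leaves the decision unchanged and means that at most $k$ survivors are paid for.

**Step 2 – Proof of Theorem 3**

For the basic residuals, the averages over $q$ of $\|a\|_2^2$ and $v$ are $\|\hat p-p\|^2$ and $A(p)\le1/2$. The number of survivors is therefore $\mathrm{Bin}(N,\theta)$, where
$$\|\hat p-p\|^2\le\theta\le\|\hat p-p\|^2+\varepsilon^2/12.$$
If $\|\hat p-p\|>\varepsilon$, the Chernoff bound shows that the audit certifies with probability at most $e^{-N\varepsilon^2/8}\le\delta$. If $\|\hat p-p\|\le\varepsilon/2$, then $\theta\le\varepsilon^2/3$, and it abstains with probability at most $e^{-N\varepsilon^2/36}\le\delta$.

Runs that do not survive cost at most $N(2+A(p)\log H)$ in expectation. The survivors cost at most $kH\le4N$. ∎

**Step 3 – Residuals for Theorem 2**

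Let $\Delta=p-\tilde p$. Since $\mathcal P_L$ is closed and convex, $\|\Delta\|\le\|p-\hat p\|$. We construct scalar residuals that use $b$ annotations each. Their means $a_q$ and variances $v_q$ will satisfy
$$b\omega=O(\sqrt\Lambda),\qquad bv_q\le p_q(1-p_q),\qquad|a_q|\le|\Delta_q|,\tag{13}$$
and, for an explicit $\vartheta\to1$,
$$\|\Delta\|>\varepsilon\quad\Longrightarrow\quad\frac1n\sum_qa_q^2\ge\vartheta^2\varepsilon^2.\tag{14}$$

Under (U), take $\zeta=y-\tilde p_q$ and $b=\omega=\vartheta=1$.

Under (S), put $b=\lfloor\varepsilon^{-4/(d+2)}/\Lambda\rfloor$ and $z=\Lambda^{1/4}$. Let $\chi$ clip its argument to $[-z/\sqrt b,z/\sqrt b]$. With $\bar y$ the mean of $b$ fresh annotations, define
$$g_q(s)=\mathbb E\chi\big(\mathrm{Bin}(b,s)/b-\tilde p_q\big),\qquad\zeta=\chi(\bar y-\tilde p_q)-g_q(\tilde p_q).$$
We can take $\omega=4z^2/b$, which is at most one for small $\varepsilon$. The variance bound in (13) holds because $\chi$ is 1-Lipschitz.

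The mean is $a_q=g_q(p_q)-g_q(\tilde p_q)$. With $X\sim\mathrm{Bin}(b-1,s)$, differentiating the Bernstein polynomial gives
$$g_q'(s)=b\,\mathbb E\Big[\chi\Big(\frac{X+1}b-\tilde p_q\Big)-\chi\Big(\frac Xb-\tilde p_q\Big)\Big]\in[0,1].$$
This completes (13).

If $|s-\tilde p_q|\le b^{-1/2}$ and $|X-\mathbb EX|\le(z-2)\sqrt b$, neither argument is clipped. For these $s$, Chebyshev's inequality gives $g_q'(s)\ge\vartheta:=1-\frac1{4(z-2)^2}$. Consequently,
$$a_q^2\ge\vartheta^2\min\{\Delta_q^2,1/b\}.$$
This proves (14) when all $|\Delta_q|\le b^{-1/2}$.

Otherwise, some $|\Delta_q|$ exceeds $b^{-1/2}$. Choose a cube in $[0,1]^d$ of side $b^{-1/2}/(4L\sqrt d)$ that contains $x_q$. Since $\Delta$ is $2L$-Lipschitz, $|\Delta|\ge b^{-1/2}/2$ at all features in this cube. The cube condition applies for small $\varepsilon$, so
$$\frac1n\sum_q\min\{\Delta_q^2,1/b\}=\Omega\big(b^{-(d+2)/2}\big)=\Omega\big(\varepsilon^2\Lambda^{(d+2)/2}\big).$$
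For small $\varepsilon$ this exceeds $\varepsilon^2$, and (14) holds again.

**Step 4 – Proof of Theorem 2**

Use the residuals of Step 3 and set
$$k=1,\qquad N=\Big\lceil\frac{\log(1/\delta)}{\vartheta^2\varepsilon^2}\Big\rceil,\qquad H=\Big\lceil\frac{\sqrt\Lambda}{b\varepsilon^2}\Big\rceil.$$
Then $\log H=(2\lambda+o(1))\Lambda$ and $bH=O(\varepsilon^{-2}\sqrt\Lambda)$.

If $\|\Delta\|>\varepsilon$, Lemma 2 and (14) bound the probability of having no survivor by $e^{-N\vartheta^2\varepsilon^2}\le\delta$. Thus the audit is valid.

By (13) and a union bound, the probability of abstention is at most
$$N\Big(\|\Delta\|^2+\frac{A(p)}{bH}\Big)\le2\log(1/\delta)\frac{\|\hat p-p\|^2}{\varepsilon^2}+O(\Lambda^{-1/2}).$$
Finally, each residual costs $b$ annotations. Parts 2 and 3 of Lemma 2 give
$$\begin{aligned}\mathbb E_pM&\le N\Big(O(b\omega)+\frac{2A(p)}{\sqrt{2\pi e}}\log H\Big)+bH\\&=\log(1/\delta)\,B(p)+o(\varepsilon^{-2}\Lambda).\qquad∎\end{aligned}$$

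**Step 5 – Proving Lemma 2**

Draw the entire residual sequence in advance. Given this sequence, the run is kept at time $t$ with probability $\Pi_t=(U_2)_+R_3\cdots R_t$. Let $\mathcal G_t$ be generated by the multiset $\{\zeta_1,\dots,\zeta_t\}$ and by $\zeta_{t+1},\zeta_{t+2},\dots$. These $\sigma$-fields decrease in $t$, and $R_t$ is $\mathcal G_t$-measurable.

We claim that $\mathbb E[\Pi_t\mid\mathcal G_t]=(U_t)_+$. This is clear for $t=2$. For $t\ge3$, induction and exchangeability give
$$\mathbb E[\Pi_t\mid\mathcal G_t]=R_t\,\mathbb E[(U_{t-1})_+\mid\mathcal G_t]=R_t\cdot\frac1t\sum_{i\le t}(U_t^{-i})_+=(U_t)_+.$$
Since $\mathbb EU_t=\|a\|_2^2$, we obtain $\mathbb E\Pi_t=\|a\|_2^2+e_t$. Moreover,
$$U_t=\|\bar\zeta_t\|_2^2-\frac{s_t^2}t,\qquad s_t^2=\frac1{t-1}\sum_{i\le t}\|\zeta_i-\bar\zeta_t\|_2^2,\tag{15}$$
where $\bar\zeta_t$ is the sample mean. As $\mathbb Es_t^2=v$, part 1 follows.

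The first two residuals are drawn with probability $\omega$. For $2\le t<H$, a run draws residual $t+1$ and fails to survive exactly when it is kept at time $t$ but not at time $H$. This has probability $e_t-e_H\le e_t$, which proves part 2.

For part 3, we may assume $v>0$. By (15),
$$te_t\le\mathbb E|s_t^2-v|+\mathbb E\big(v-t\bar\zeta_t^2\big)_+.$$
The first term is $O(\omega/\sqrt t)$, because $s_t^2$ is a U-statistic of order two with kernel bounded by $2\omega$.

For the second term we use the mean central limit theorem [20]: the Wasserstein-1 distance between $\sqrt t(\bar\zeta_t-a)$ and $\sqrt vZ$ is at most $\mathbb E|\zeta_1-a|^3/(v\sqrt t)$. Here this is at most $2\sqrt{\omega/t}$. The function $x\mapsto(v-x^2)_+$ is $2\sqrt v$-Lipschitz and $v\le\omega$, so
$$te_t\le\mathbb E\big(v-(\sqrt vZ+\sqrt t\,a)^2\big)_++O(\omega/\sqrt t).$$
That function is also a mixture of indicators of centered intervals, so the expectation is largest at $a=0$. There it equals $v\,\mathbb E(1-Z^2)_+=2v/\sqrt{2\pi e}$. ∎

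### C. Proof of Proposition 4

Let $p^0\equiv1/2$, and let $E$ be the event that the procedure certifies an estimate within $\varepsilon$ of $p^0$. Then $P_{p^0}(E)\ge0.8$. If $\|p-p^0\|>2\varepsilon$, validity gives $P_p(E)\le0.1$.

Choose $\mu\in(0,1]$ and $\rho\in(0,1/2]$ with $\rho\mu^2=100\varepsilon^2$. Independently for each point, set $p_q=(1\pm\mu)/2$ with probability $\rho/2$ for each sign, and $p_q=1/2$ otherwise. Then $\|p-p^0\|^2$ is distributed as $\frac{\mu^2}{4n}\mathrm{Bin}(n,\rho)$. Its mean is $25\varepsilon^2$, and $n\rho\ge100$. By Chebyshev's inequality, it exceeds $4\varepsilon^2$ with probability at least $0.9$.

Thus $E$ has probability at most $0.2$ under the mixture. The divergence $D$ of the law under $p^0$ from the mixture law is therefore at least $\mathrm{kl}(0.8,0.2)>1/2$.

The $k$ selected points contribute independently. For one point, let $\ell$ be the average of the likelihood ratios for the two signs. Under $p^0$,
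$$\mathbb E\ell=1,\qquad\mathbb E\ell^2=\frac{(1+\mu^2)^r+(1-\mu^2)^r}2\le\cosh(\mu^2r).$$
Using $-\log(1-\rho)\le2\rho$ and (1), we obtain
$$\frac12\le D=-k\,\mathbb E\log(1-\rho+\rho\ell)\le k\min\{2\rho,\ \cosh(\mu^2r)-1\}.$$
The choice $\mu=1$ gives $k\ge\varepsilon^{-2}/400$.

Now choose $\rho=1/2$, so that $\mu^2=200\varepsilon^2$. If $\mu^2r\le1$, then $\cosh(\mu^2r)-1\le\mu^4r^2$ and hence $k\mu^4r^2\ge1/2$. If $\mu^2r>1$, the last inequality holds trivially. In both cases $kr^2=\Omega(\varepsilon^{-4})$. Multiplying the two bounds gives $(kr)^2=\Omega(\varepsilon^{-6})$. ∎
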